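# Regularized Client Participation with Signed Step Sizes: Quasi-Polylogarithmic Complexity without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), only a few clients work at a time, and each pulls the model towards its own data. Malinovsky et al. (2023) showed that if every client joins once per meta epoch, the squared error of FedAvg after $T$ meta epochs improves from $\tilde O(1/T)$ to $\tilde O(1/T^2)$. The usual way to go faster is to store control variates or accumulated gradients. We show that a step-size schedule can replace this memory. For strongly convex problems with analytic losses, including least squares and regularized logistic regression, FedAvg with a data-independent schedule of positive and negative step sizes reaches accuracy $\varepsilon$ in $\exp(O((\log\log(1/\varepsilon))^2))$ meta epochs. The model is the only vector kept between rounds. Negative steps are essential: without them, the best rate over all participation orders, step sizes up to $1/L$ and amounts of local work is $\Theta(1/T^4)$. The proof rests on a new result about operator splitting. We construct compositions of order $k$ with $k^{O(\log k)}$ stages, whereas the constructions of Yoshida and Suzuki need exponentially many.

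## 1 Introduction

*Federated learning* trains a shared model on data that stay with the clients (McMahan et al., 2017). We study the problem

$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\qquad f_m(x)=\frac1N\sum_{j=1}^N f_m^j(x),
$$

where $f_m^j$ is the loss on data point $j$ of client $m$.

When $M$ is large, clients take part only occasionally and cannot be expected to keep state. Malinovsky et al. (2023) proposed *regularized participation* for this setting: training is divided into meta epochs, and each client works once in each. In the setting of their main theorem, the server simply passes the model on. We call such a method *memoryless*, since only the model and the position in the schedule survive a round.

Their $\tilde O(1/T^2)$ rate shows that scheduling removes part of the error caused by partial participation. One extra server vector removes all of it, because the server can then accumulate a full gradient over a meta epoch. This leaves open the question behind their proposal:

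> How much of the error of partial participation can be removed by scheduling alone?

We show that the answer depends on the sign of the step sizes. If clients only descend, there is a polynomial barrier. If they sometimes ascend, at times fixed in advance, the error decays faster than every power of $T$.

## 2 Contributions

- **Fast convergence without memory.** We give a memoryless method, Signed-CLI, that reaches accuracy $\varepsilon$ in $\exp(O((\log\log(1/\varepsilon))^2))$ meta epochs (Theorem 6.1). The guarantee is deterministic, allows arbitrary heterogeneity, and has no explicit dependence on $M$, $N$ or $d$. With a proximal local solver, each round needs only $O(\log(1/\varepsilon))$ local gradients.
- **Short compositions of high order.** Every consistent reversible method can be raised to order $k$ with $k^{O(\log k)}$ stages and real coefficients in $[-1,1]$ (Theorem 6.2). For product formulas approximating matrix exponentials, this lowers the cost of precision from $\exp(O(\sqrt{\log(1/\varepsilon)}))$ to $\exp(O((\log\log(1/\varepsilon))^2))$ (Corollary 6.4).
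- **The exact limit of descent.** With step sizes in $[0,1/L]$, the optimal rate is $\Theta(1/T^4)$ for a fixed number of clients (Theorem 6.3). The lower bound holds on one quadratic problem in $\mathbb R^2$, even for schedules that know the problem.

## 3 Related Work

### 3.1 Client participation and local methods

Regularized, cyclic and sequential participation were analyzed by Malinovsky et al. (2023), Cho et al. (2023) and Li and Lyu (2023). Their rates for memoryless training are polynomial in $T$. SCAFFOLD (Karimireddy et al., 2020) and its version for periodic participation (Crawshaw and Liu, 2024) correct for heterogeneity with stored vectors. The global step of Malinovsky et al. (2023, Theorem 6.3) also uses a stored vector, the model from the start of the meta epoch. Our second local solver is a reflected form of the FedProx update (Li et al., 2020). Such reflections also appear in FedSplit (Pathak and Wainwright, 2020).

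### 3.2 Reshuffling and step-size schedules

Mishchenko et al. (2020) gave the analysis of random reshuffling on which regularized participation builds. For a constant positive step size, no choice of permutations beats $1/T^2$ in general dimension (Rajput et al., 2022; Cha et al., 2023). Reversing the order in every second epoch, as we do, is the FlipFlop rule of Rajput et al. (2022). Shaw and Whalley (2025) connect it to symmetric splitting. Shugart and Altschuler (2025) showed that negative step sizes make gradient descent-ascent converge on min-max problems.

### 3.3 Splitting and composition methods

Raising the order of a reversible method by composing it with signed steps is due to Yoshida (1990) and Suzuki (1991), among others; see Blanes et al. (2024). Their recursions multiply the number of stages by three or five to gain two orders. Optimizing the order gives the overhead $\exp(O(\sqrt{\log(1/\varepsilon)}))$ (Berry et al., 2007). We know of no earlier family of compositions of subexponential length. Linear combinations of compositions can be much shorter (Low et al., 2019), but forming them requires a second vector.

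Our construction combines two known ideas. Up to about twice the order of a basic method, only terms linear in its error matter (compare Chan and Murua, 2000). Also, quadrature rules with equal weights can be obtained by moving the nodes (Seymour and Zaslavsky, 1984; Kane, 2015).

Sheng (1989) and Suzuki (1991) proved that splittings with positive coefficients have order at most two. Theorem 6.3 is a counterpart for the final optimization error of an entire run.

## 4 Notation and Assumptions

Write $F_m=\nabla f_m$ and $F=\nabla f$, and let $x_\star$ minimize $f$. Norms are Euclidean norms on $\mathbb R^d$ or $\mathbb C^d$ and the induced operator norms.

**Assumption 4.1.** The function $f$ is $\mu$-strongly convex with $\mu>0$, and each $f_m^j$ is $L$-smooth.

The local losses need not be convex.

**Assumption 4.2.** For some $\rho\in(0,\infty]$, each $F_m$ extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\rho\}$, and its Jacobian has norm at most $L$ there.

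This assumption is not made by Malinovsky et al. (2023). Quadratics satisfy it with $\rho=\infty$. Logistic regression, used in their experiments, satisfies it too. Indeed, the Hessian of $\log(1+e^{-a^\top z})+\frac\alpha2 z^\top z$ is $aa^\top/(4\cosh^2(a^\top z/2))+\alpha I$. If all features have $\|a\|\le A$, we may take $\rho=\pi/(2A)$ and $L=A^2/2+\alpha$.

Let $\sigma_\star^2=\frac1{MN}\sum_{m,j}\|\nabla f_m^j(x_\star)\|^2$. Fix bounds $D>0$ and $G$, and define $\bar L$ and $\bar\kappa$, as follows:

$$
D\ge\|x_0-x_\star\|,\qquad G\ge\sigma_\star+LD,\qquad \bar L=L+G/\rho,\qquad \bar\kappa=\bar L/\mu .
$$

For quadratics, $\bar\kappa=L/\mu$.

**Definition 4.3 (Reversible series).** Let $\mathcal A$ be a real associative algebra with unit. A formal power series $S(h)$ over $\mathcal A$ is *reversible with generator* $X\in\mathcal A$ if $S(h)=1+hX+O(h^2)$ and $S(h)S(-h)=1$.

## 5 Description of Algorithm

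One client works in each round. It receives the model and a real number $\tau$, trains for the signed duration $\tau$, and returns the result. The client order is reversed in every second meta epoch.

**Algorithm 1 (Signed-CLI).**

1. **Input:** $x_0$; coefficients $c_1,\dots,c_n$; base step $h>0$; number of blocks $B$; local effort $E$.
2. Label the clients $1,\dots,M$ in any order and set $x=x_0$.
3. Repeat the following *block* $B$ times. For $i=1,\dots,n$:
   - Set $\tau=c_ih/(2M)$.
   - For $m=1,\dots,M$, set $x\leftarrow\mathrm{Local}_m(x,\tau)$. *(one meta epoch)*
   - For $m=M,\dots,1$, set $x\leftarrow\mathrm{Local}_m(x,\tau)$. *(one meta epoch)*
4. **Output:** $x$.

The method uses $T=2nB$ meta epochs. One of the following two options for $\mathrm{Local}_m(x,\tau)$ is used throughout.

**FedAvg option.** Start at $y=x$ and make $E$ passes over the local data, each in any order, with updates

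$$
y\leftarrow y-\frac{\tau}{NE}\nabla f_m^j(y).
$$

Return $y$. This is the local update of Malinovsky et al. (2023), with several passes and a step size of either sign.

**Proximal option.** Start at $y=x$ and repeat $E$ times

$$
y\leftarrow x-\frac\tau2\nabla f_m(y).
$$

Return $2y-x$. For $\tau>0$, the loop is gradient descent on $f_m(y)+\|y-x\|^2/\tau$.

## 6 Convergence Guarantees

We begin with the main result. Proofs are in the appendix.

**Theorem 6.1.** *Let Assumptions 4.1 and 4.2 hold. Let $0<\varepsilon\le D$ and $\ell=\ln(16G/(\mu\varepsilon))$. There are parameters $c_1,\dots,c_n,h,B,E$, depending only on $\mu,L,\rho,G,D,\varepsilon$ and the option used, for which Algorithm 1 returns $x$ with $\|x-x_\star\|\le\varepsilon$ after*

$$
T\le\bar\kappa\,\exp\!\big(C_0(\ln\ell)^2\big)
$$

*meta epochs. Here $C_0$ is an absolute constant. The proximal option uses $E=O(\ell)$. The FedAvg option uses $E=(G/(\mu\varepsilon))^{1+o(1)}$ as $\varepsilon\to0$.*

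Equivalently, for large $T$ the error is at most

$$
\frac{16G}{\mu}\exp\!\Big(-\exp\big(c\sqrt{\ln(T/\bar\kappa)}\big)\Big)
$$

for an absolute $c>0$. This is eventually smaller than $\exp(-(\ln T)^p)$ for every $p$.

The coefficients are chosen so that one block agrees with the gradient flow of the *global* loss up to an error $O(h^k)$, with $k$ of order $\log(1/\varepsilon)$. With the classical coefficients, such a block would last polynomially many meta epochs in $1/\varepsilon$. The next theorem removes this obstacle.

**Theorem 6.2.** *For every integer $k\ge2$, there is a palindromic sequence $c_1,\dots,c_n\in[-1,1]$ with*

$$
n\le\bar n(k):=2^{3(\log_2(4k))^2}
$$

*such that every reversible series $S$ with generator $X$ satisfies*

$$
S(c_1h)S(c_2h)\cdots S(c_nh)=e^{hX}+O(h^k).
$$

The proof views a sequence of steps as a walk on the time axis. If $S$ already has error $O(h^k)$, then the error of a composition, up to $O(h^{2k})$, is a sum over the steps of the walk. Each summand is a polynomial in the two endpoints of the step, and these polynomials lie in a space of dimension only $k^2$. A walk of polynomial length cancels all of them. The order therefore doubles at polynomial cost, and about $\log_2k$ doublings suffice.

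We next show that the negative steps cannot be avoided.

**Theorem 6.3.**

*(a) For every even $M$, there is a problem in $\mathbb R^2$ with $N=1$, $\|x_0-x_\star\|=1$, and quadratic losses that are $\frac23$-strongly convex and $L$-smooth for $L=8$, with the following property. Suppose that in each of $MT$ rounds an arbitrary client applies any number of gradient steps to the model, with arbitrary step sizes in $[0,1/L]$. If $K\ge1$ steps are made in total, the final model satisfies*

$$
\|x-x_\star\|^2\ge c\Big(\frac1{(MT)^4}+\frac1{K^2}\Big)
$$

*for an absolute constant $c>0$.*

*(b) Under Assumptions 4.1 and 4.2, Algorithm 1 with $n=1$ and $c_1=1$, run in stages with decreasing $h>0$ and sufficiently large $E$, reaches $\|x-x_\star\|\le\varepsilon$ in $O(\bar\kappa\sqrt{G/(\mu\varepsilon)})$ meta epochs. Its squared error is thus $O(1/T^4)$.*

Part (a) holds for every realized sequence of clients and step sizes, so it covers random and adaptive schedules. For a fixed number of clients, the picture for memoryless FedAvg is as follows.

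| Step sizes | Local work per round | Squared error |
|---|---|---|
| in $[0,1/L]$ | bounded | $\Omega(T^{-2})$ |
| in $[0,1/L]$ | unrestricted | $\Theta(T^{-4})$ |
| in $[-1/L,1/L]$ | unrestricted | at most $\exp(-\exp(\Omega(\sqrt{\log T})))$ |

Theorem 6.2 also applies outside optimization, for example to Hamiltonian simulation.

**Corollary 6.4.** *Let $A_1,\dots,A_M$ be Hermitian matrices with $\Lambda=\sum_m\|A_m\|\ge1$, and let $0<\varepsilon<1$. Then $e^{-\mathrm i\sum_mA_m}$ is within $\varepsilon$, in operator norm, of a product of at most*

$$
M\Lambda\exp\!\big(O((\ln\ln(16\Lambda/\varepsilon))^2)\big)
$$

*factors $e^{-\mathrm isA_m}$ with real $s$. The indices and coefficients depend only on $M,\Lambda,\varepsilon$.*

**Remark 6.5 (Other participation patterns).** Suppose clients arrive in arbitrary cohorts and orders, once per meta epoch. The server can wait for the client that Algorithm 1 needs next and ignore the others. At least one round of Algorithm 1 is then completed in each meta epoch. Theorem 6.1 therefore holds under every regularized participation pattern, with $T$ multiplied by at most $M$.

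## 7 Conclusion and Future Work

Regularized participation can do much more than improve $1/T$ to $1/T^2$. On analytic losses, descent steps reach $1/T^4$ and no further, while signed steps give complexity quasi-polylogarithmic in $1/\varepsilon$.

The results concern what is possible in principle. The constants in Theorem 6.2 are very large, and we report no experiments. We do not know whether compositions of polynomial length exist, or whether a memoryless method can converge linearly on this class. Making full use of parallel cohorts is also open.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $k$, $n$ | error exponent and length of a composition |
| $g_m(x)$ | $\frac1N\sum_j\lVert\nabla f_m^j(x)\rVert$ |
| $\Phi_m^\tau$ | ideal local map of client $m$ |
| $S_h$, $\Psi_h$ | ideal maps of two meta epochs and of one block |
| $\varphi_h$ | flow of $\dot y=-F(y)$ for time $h$ |

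The function $g_m$ is $L$-Lipschitz and bounds $\|F_m\|$ on $\mathbb R^d$. Moreover,

$$
\frac1M\sum_m g_m(x)\le G\qquad\text{whenever }\|x-x_\star\|\le D. \tag{1}
$$

## B Short compositions

Call a polynomial $Q(u,v)$ *antisymmetric* if $Q(v,u)=-Q(u,v)$. We use Markov's inequality: a real polynomial $p$ of degree at most $s$ satisfies $\max_{[0,1]}|p'|\le2s^2\max_{[0,1]}|p|$.

**Lemma B.1 (A cancelling walk).** *For every $k\ge2$, there are real numbers $w_0,\dots,w_\nu$ with $w_0=0$, $w_\nu=1$, $|w_i-w_{i-1}|\le2$ and $\nu\le256k^6$, such that*

$$
\sum_{i=1}^\nu Q(w_{i-1},w_i)=0
$$

*for every antisymmetric real polynomial $Q$ of total degree less than $2k$ that is divisible by $(v-u)^2$.*

*Proof.* Let $\mathcal V$ be the space of all antisymmetric real polynomials of degree less than $2k$. The polynomials $u^\alpha v^\beta-u^\beta v^\alpha$ with $0\le\alpha<\beta$ and $\alpha+\beta<2k$ form a basis, so $q:=\dim\mathcal V=k^2$.

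*Step 1: a well-conditioned basis.* If $P\in\mathcal V$ and $\partial_vP$ vanishes on $[0,1]^2$, then $P$ depends only on $u$, and antisymmetry gives $P=0$. Hence the functionals $P\mapsto\partial_vP(u,v)$, for $(u,v)\in[0,1]^2$, span the dual of $\mathcal V$.

Choose $q$ points $(u_j,v_j)\in[0,1]^2$ that maximize the absolute determinant of these functionals in a fixed basis. The maximum is positive. Let $P_1,\dots,P_q$ be the dual basis, so that $\partial_vP_i(u_j,v_j)=\delta_{ij}$. By Cramer's rule and maximality,

$$
|\partial_vP_i|\le1\quad\text{on }[0,1]^2. \tag{2}
$$

Put $b=2(2k-1)^2$. Repeated use of Markov's inequality gives $|\partial_v^{\,l+1}P_i|\le b^l$ on the square. Taylor's formula then yields

$$
|\partial_vP_i(u_j,v_j+t)-\delta_{ij}|\le e^{b|t|}-1\le2b|t|\qquad\text{if }b|t|\le1. \tag{3}
$$

*Step 2: an identity with integer weights.* Define $\Gamma:\mathbb R^q\to\mathbb R^q$ and $\lambda\in\mathbb R^q$ by

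$$
\Gamma_i(t)=\sum_{j=1}^q\big[P_i(u_j,v_j+t_j)-P_i(u_j,v_j)\big],\qquad \lambda_i=\int_0^1(\partial_vP_i)(s,s)\,ds .
$$

By (2), $\|\lambda\|_\infty\le1$. Let $a=1/(4bq)$, and let $J=2/a=8bq$, which is an integer.

By (3), the map $t\mapsto t-\Gamma(t)$ is $\frac12$-Lipschitz in the maximum norm on the cube $[-a,a]^q$. It vanishes at $0$. Therefore $t\mapsto t-\Gamma(t)+\lambda/J$ is a contraction of this cube into itself. Its fixed point $t$ satisfies $J\,\Gamma(t)=\lambda$. Writing $v_j'=v_j+t_j$, we obtain by linearity

$$
J\sum_{j=1}^q\big[P(u_j,v_j')-P(u_j,v_j)\big]=\int_0^1(\partial_vP)(s,s)\,ds\qquad\text{for all }P\in\mathcal V. \tag{4}
$$

*Step 3: the walk.* For each $j$, traverse the loop

$$
0\to v_j\to u_j\to v_j'\to0
$$

exactly $J$ times. Finish with the step $0\to1$. Each step has length at most $1+a\le2$. The number of steps is $4qJ+1=64(2k-1)^2k^4+1\le256k^6$.

Let $Q$ be as in the statement, and set

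$$
P(u,v)=Q(0,u)+Q(u,v)-Q(0,v)\in\mathcal V.
$$

By antisymmetry, the sum of $Q$ along loop $j$ equals $P(u_j,v_j')-P(u_j,v_j)$. Since $(v-u)^2$ divides $Q$, we have $(\partial_vP)(s,s)=-\frac{d}{ds}Q(0,s)$. By (4) and $Q(0,0)=0$, all loops together contribute $-Q(0,1)$. The final step contributes $Q(0,1)$. ∎

**Lemma B.2 (Doubling the order).** *Let $k\ge2$, and let $S$ be reversible with $S(h)=e^{hX}+O(h^k)$. Put $d_i=w_i-w_{i-1}$ for the walk of Lemma B.1. Then*

$$
S^+(h)=S(d_1h/2)\cdots S(d_\nu h/2)\;S(d_\nu h/2)\cdots S(d_1h/2)
$$

*is reversible and equals $e^{hX}+O(h^{2k})$.*

*Proof.* Write

$$
e^{-hX/2}S(h)e^{-hX/2}=1+Y(h),\qquad Y(h)=\sum_{j\ge k}h^jY_j .
$$

Reversibility gives $(1+Y(h))(1+Y(-h))=1$. Hence $Y(h)+Y(-h)=O(h^{2k})$, that is,

$$
Y_j=0\quad\text{for even }j<2k. \tag{5}
$$

For real $u,v$, define

$$
Z(u,v)=e^{(u+v)hX/2}\;Y\big((v-u)h\big)\;e^{-(u+v)hX/2}.
$$

Then $S((v-u)h)=e^{-uhX}\,(1+Z(u,v))\,e^{vhX}$. Along the walk the exponentials telescope. Since $Z=O(h^k)$,

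$$
W(h):=S(d_1h)\cdots S(d_\nu h)=\Big(1+\sum_{i=1}^\nu Z(w_{i-1},w_i)+O(h^{2k})\Big)e^{hX}.
$$

Let $\mathrm{ad}_XY=XY-YX$. Expanding the conjugation gives

$$
Z(u,v)=\sum_{j\ge k}\sum_{l\ge0}h^{j+l}\,\frac{(v-u)^j(u+v)^l}{2^l\,l!}\,\mathrm{ad}_X^{\,l}Y_j .
$$

By (5), every nonzero term with $j+l<2k$ has $j$ odd. Its scalar factor $(v-u)^j(u+v)^l$ is then antisymmetric, has degree less than $2k$, and is divisible by $(v-u)^2$. By Lemma B.1, it sums to zero along the walk. Thus $W(h)=e^{hX}+O(h^{2k})$.

Finally, reversibility of $S$ gives $S^+(h)=W(h/2)\,W(-h/2)^{-1}$. Both claims follow from this expression. ∎

**Proof of Theorem 6.2.** The sequence $(1)$ has error $O(h^2)$. Let $r=\lceil\log_2k\rceil$. Apply Lemma B.2 successively with exponents $2,4,\dots,2^{r-1}$, each time to the series produced by the previous application. The final error is $O(h^{2^r})$, and $2^r\ge k$.

The coefficients do not depend on $S$. They form a palindrome, and each is a product of numbers $d_i/2\in[-1,1]$. The application with exponent $2^i$ multiplies the length by at most $2^{9+6i}$. Hence

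$$
\log_2n\le\sum_{i=1}^{r-1}(9+6i)\le3(r+1)^2\le3(\log_2(4k))^2. \qquad ∎
$$

Equation (5) with $k=2$ also shows that the sequence $(1)$ has error $O(h^3)$. We use this in Appendix D.

## C Proof in the case of signed step sizes

Each option approximates an ideal local map.

- For the FedAvg option, $\Phi_m^\tau(z)=y(1)$, where $y(s)=z-\tau\int_0^sF_m(y(s'))\,ds'$. This is the gradient flow of $f_m$ for time $\tau$.
- For the proximal option, $\Phi_m^\tau(z)=2y-z$, where $y=z-\frac\tau2F_m(y)$.

**Lemma C.1.** *On the open set of complex $(\tau,z)$ with $L|\tau|<\frac12$ and $\|\operatorname{Im}z\|+2|\tau|\|F_m(z)\|<\rho$, both maps are well defined and holomorphic, and*

$$
\|\Phi_m^\tau(z)-z\|\le2|\tau|\|F_m(z)\|. \tag{6}
$$

*For real $\tau$ with $L|\tau|<\frac12$, they are defined on all of $\mathbb R^d$, are smooth in $(\tau,z)$, satisfy (6), and are $(1+2L|\tau|)$-Lipschitz. Moreover,*

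$$
\Phi_m^{-\tau}\circ\Phi_m^\tau=\mathrm{id},\qquad \Phi_m^\tau(z)=z-\tau F_m(z)+O(\tau^2).
$$

*Proof.* Consider the closed ball of radius $r=2|\tau|\|F_m(z)\|$ around $z$. It lies in the domain of $F_m$, and on it $|\tau|\|F_m\|\le r/2+L|\tau|r\le r$. Each defining equation is therefore a fixed-point equation for a $\frac12$-contraction, acting on paths in this ball or on its points. This gives existence and (6). The fixed-point iterates are holomorphic and converge locally uniformly, so the limit is holomorphic.

For real data, the same argument works in the real ball with no condition involving $\rho$. Smoothness follows from smooth dependence for differential equations and from the implicit function theorem. The Lipschitz constants are at most $e^{L|\tau|}$ and $1+\frac43L|\tau|$, respectively.

The last two identities are standard for the flow. For the proximal map, $z^+=2y-z=z-\tau F_m(y)$ gives the expansion. It also gives $y=z^++\frac\tau2F_m(y)$, so $\Phi_m^{-\tau}(z^+)=2y-z^+=z$. ∎

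The lemma applies equally to the flow $\varphi_h$ of $F$.

**Lemma C.2.** *For real $x,\tau$ with $L|\tau|<\frac12$,*

$$
\|\mathrm{Local}_m(x,\tau)-\Phi_m^\tau(x)\|\le\delta\,|\tau|\,g_m(x),
$$

*where $\delta=2^{-E}$ for the proximal option and $\delta=4/E$ for the FedAvg option.*

*Proof.* Write $g=g_m(x)$. The proximal loop contracts by the factor $\frac14$. By (6), it starts within $|\tau|g$ of its fixed point. The output error is at most $2\cdot4^{-E}|\tau|g\le2^{-E}|\tau|g$.

For the FedAvg option, put $s=\tau/E$ and $r=2|\tau|g$, so that $Lr\le g$. While the iterates stay within $r$ of $x$, a pass has path length at most $|s|(g+Lr)\le2|s|g$. These bounds sum to $r$ over $E$ passes, so by induction on the steps the iterates never leave this ball. The flow also stays in the ball, with speed at most $2g$.

Consequently, a pass starting at an iterate $y$ ends within $2Ls^2g$ of $y-sF_m(y)$. The same is true of a piece of the exact trajectory that starts at $y$ and has duration $s$. The distance $e_i$ between the two trajectories after $i$ passes thus satisfies

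$$
e_{i+1}\le(1+L|s|)e_i+4Ls^2g,\qquad e_0=0 .
$$

Hence $e_E\le4\sqrt e\,L\tau^2g/E\le4|\tau|g/E$. ∎

**Lemma C.3 (One block).** *Suppose the palindromic sequence $c_1,\dots,c_n\in[-1,1]$ has error $O(h^k)$ in the sense of Theorem 6.2. Let $H=1/(8n\bar L)$, $0<h<H$ and $\delta\le1$. If a block starts at $x$ with $\|x-x_\star\|\le D$, it ends at $x^+$ with*

$$
\|x^+-x_\star\|\le\Big(1-\frac{\mu h}2\Big)\|x-x_\star\|+nhG\Big(8\,(h/H)^{k-1}+3\delta\Big).
$$

*Proof.* Define

$$
S_h=\Phi_1^{h/(2M)}\circ\cdots\circ\Phi_M^{h/(2M)}\circ\Phi_M^{h/(2M)}\circ\cdots\circ\Phi_1^{h/(2M)},\qquad \Psi_h=S_{c_nh}\circ\cdots\circ S_{c_1h}.
$$

*Step 1: order of the error.* By Lemma C.1, $S_{-h}\circ S_h=\mathrm{id}$ and $S_h(x)=x-hF(x)+O(h^2)$.

Let $\mathcal A$ be the algebra of linear operators on $C^\infty(\mathbb R^d)$. To a smooth family of maps $U_h$, associate the series over $\mathcal A$ that sends a function $\psi$ to the Taylor series in $h$ of $\psi\circ U_h$. Composition of maps corresponds to multiplication of series in the opposite order.

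The series of $S_h$ is reversible with generator $X=-\langle F,\nabla\rangle$, and the series of $\varphi_h$ is $e^{hX}$. Applying the hypothesis to the coordinate functions gives

$$
\Psi_h(x)-\varphi_h(x)=O(h^k). \tag{7}
$$

*Step 2: size of the error.* Let $\zeta$ be complex with $|\zeta|<H$. Put $\Delta=4nHG=G/(2\bar L)$, so that $\Delta<\rho$ and $L\Delta\le G/2$.

In $\Psi_\zeta$, each client acts $2n$ times with $|\tau|\le H/(2M)$. By (6), a move of client $m$ that starts within $\Delta$ of $x$ has length at most $\frac HM(g_m(x)+G/2)$. By (1), these bounds sum to at most $3nHG<\Delta$ over the block. By induction, Lemma C.1 applies to every move, and all intermediate points lie within $\Delta$ of $x$. Also, $\|\varphi_\zeta(x)-x\|\le2HG\le\Delta$.

Thus $\zeta\mapsto\Psi_\zeta(x)-\varphi_\zeta(x)$ is holomorphic on $|\zeta|<H$ and bounded by $2\Delta$. By (7) and the Schwarz lemma,

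$$
\|\Psi_h(x)-\varphi_h(x)\|\le2\Delta\,(h/H)^k=8nhG\,(h/H)^{k-1}. \tag{8}
$$

*Step 3: inexact local work.* Let $e_i$ be the distance between the actual and ideal models after $i$ rounds of the block. By Lemmas C.1 and C.2 and Step 2, a round of client $m$ with duration $\tau$ gives

$$
e_{i+1}\le(1+2L|\tau|)e_i+\delta|\tau|\big(g_m(x)+L\Delta+Le_i\big)\le(1+3L|\tau|)e_i+\delta|\tau|\big(g_m(x)+G/2\big).
$$

The values $|\tau|$ sum to at most $nh\le1/(8L)$. Using (1) again,

$$
\|x^+-\Psi_h(x)\|\le e^{3/8}\cdot\tfrac32\,\delta nhG\le3\delta nhG. \tag{9}
$$

Strong convexity gives $\|\varphi_h(x)-x_\star\|\le e^{-\mu h}\|x-x_\star\|$, and $e^{-\mu h}\le1-\mu h/2$ because $\mu h\le1$. Adding (8) and (9) finishes the proof. ∎

**Proof of Theorem 6.1.** Since $G\ge\mu D\ge\mu\varepsilon$, we have $\ln\ell\ge1$. Let $k\ge2$ be the smallest integer with

$$
2^k\ge76\,\bar n(k)\,\frac G{\mu\varepsilon}.
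$$

As $\log_2\bar n(k)\le k/2+O(1)$, we have $k=O(\ell)$. Take the coefficients of Theorem 6.2, whose length is $n=\exp(O((\ln\ell)^2))$, and set $h=H/2$.

Use $E=k$ for the proximal option and $E=2^{k+2}$ for the FedAvg option. In both cases $\delta=2^{-k}$. Minimality of $k$ gives $2^k=(G/(\mu\varepsilon))^{1+o(1)}$, as claimed.

Lemma C.3 now reads

$$
\|x^+-x_\star\|\le\Big(1-\frac{\mu h}2\Big)\|x-x_\star\|+19nhG\,2^{-k}\le\Big(1-\frac{\mu h}2\Big)\|x-x_\star\|+\frac{\mu h}2\cdot\frac\varepsilon2 .
$$

Since $\varepsilon\le D$, every block starts within $D$ of $x_\star$, so the lemma applies throughout. After $B$ blocks the distance is at most $De^{-\mu hB/2}+\varepsilon/2$. This is at most $\varepsilon$ for

$$
B=\big\lceil32\,n\bar\kappa\ln(2D/\varepsilon)\big\rceil .
$$

Therefore $T=2nB=O(n^2\bar\kappa\ell)\le\bar\kappa\exp(C_0(\ln\ell)^2)$. ∎

## D Proof in the case of nonnegative step sizes

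### D.1 Proof of Theorem 6.3(a)

Write $x=(u,v)$. Give half of the clients the loss $f_+$ and the other half the loss $f_-$, where

$$
f_\pm(u,v)=2u^2+\tfrac12v^2\pm v(u-1).
$$

Both Hessians have eigenvalues $(5\pm\sqrt{13})/2\in[\frac23,8]$. The global minimizer is $x_\star=0$, and the local minimizers are $x_\pm=(-\frac13,\pm\frac43)$. Start at $x_0=(0,1)$.

*Step 1: a potential.* Let

$$
V(u,v)=u+\tfrac12(v^2-u^2).
$$

A client's gradient is $\xi=(\xi_1,\xi_2)=(4u\pm v,\;v\pm(u-1))$. For either sign,

$$
\langle\nabla V,\xi\rangle=4V-2u^2-v^2 .
$$

Hence a step $x^+=x-\gamma\xi$ satisfies

$$
V(x^+)=(1-4\gamma)V(x)+\gamma(2u^2+v^2)+\tfrac12\gamma^2(\xi_2^2-\xi_1^2).
$$

Using $\xi_1^2\le24u^2+3v^2$ and $0\le\gamma\le\frac18$, we get

$$
V(x^+)\ge(1-4\gamma)V(x)+\tfrac12p,\qquad p:=\gamma\|x\|^2+\gamma^2\xi_2^2 . \tag{10}
$$

Since $V(x_0)=\frac12$, the potential stays positive. Note also that $1-4\gamma\ge e^{-8\gamma}$.

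If all step sizes sum to less than $\frac12$, the final potential is at least $e^{-4}/2$. Otherwise, take the shortest final segment of steps whose sizes sum to at least $\frac12$. Their sum is at most $\frac58$, so (10) gives

$$
V(x_{\rm final})\ge\tfrac12e^{-5}\sum_{\rm segment}p . \tag{11}
$$

*Step 2: the number of steps.* If $\|x\|\le\frac14$, then $|\xi_2|\ge\frac12$. If $\|x\|>\frac14$, then $\gamma\|x\|^2\ge\gamma/16\ge\gamma^2/2$. In both cases $p\ge\gamma^2/4$. By the Cauchy–Schwarz inequality, the sum in (11) is at least $1/(16K)$.

*Step 3: the number of rounds.* Consider the steps of the segment that belong to one round, and let their sizes sum to $s\in(0,\frac58]$. We claim that they contribute at least $s^3/144$ to the sum in (11).

Let $r=\|x-x_\pm\|$ be the distance to the working client's minimizer. Each step multiplies $r$ by at most $1-\frac23\gamma$. Call a step *near* if it starts at $\|x\|\le s/6$. At the start of a near step, $r$ lies within $s/6$ of $\|x_\pm\|>\frac43$. In particular $r\ge1$, so the step decreases $r$ by at least $\frac23\gamma$.

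Since $r$ never increases during the round, the near steps other than the last one decrease it by at most $s/3$ in total. Their sizes therefore sum to at most $s/2$. One of two cases must hold:

- The last near step has size at least $s/4$. It contributes at least $s^2/64\ge s^3/144$, by Step 2.
- The steps that are not near have total size at least $s/4$. They contribute at least $(s/4)(s/6)^2=s^3/144$.

This proves the claim. There are at most $MT$ rounds, and their values of $s$ sum to at least $\frac12$. By convexity of $s^3$, the sum in (11) is at least $1/(1152(MT)^2)$.

In all cases, $V(x_{\rm final})\ge c'\big((MT)^{-2}+K^{-1}\big)$ for an absolute $c'>0$. Finally, $V(x)\le\|x\|+\frac12\|x\|^2$ implies $\|x\|\ge\min\{1,\frac23V(x)\}$. Squaring gives the result. ∎

### D.2 Proof of Theorem 6.3(b)

By the last observation of Appendix B, Lemma C.3 applies with $n=1$, $k=3$ and $H=1/(8\bar L)$. In stage $i=1,2,\dots$, set

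$$
\varepsilon_i=2^{-i}D,\qquad h_i=H\sqrt{\frac{\mu\varepsilon_i}{44G}}<H,
$$

and take $E$ large enough that $\delta\le(h_i/H)^2$. Each block of stage $i$ satisfies

$$
\|x^+-x_\star\|\le\Big(1-\frac{\mu h_i}2\Big)\|x-x_\star\|+\frac{\mu h_i}2\cdot\frac{\varepsilon_i}2 .
$$

Thus $\lceil3/(\mu h_i)\rceil$ blocks reduce the distance from at most $2\varepsilon_i$ to at most $\varepsilon_i$, and every block starts within $D$ of $x_\star$. Stop at the first stage with $\varepsilon_i\le\varepsilon$. The stage lengths grow geometrically and sum to $O(\bar\kappa\sqrt{G/(\mu\varepsilon)})$. All local step sizes lie in $[0,1/L]$. ∎

## E Proof of Corollary 6.4

The series

$$
S(h)=e^{-\mathrm ihA_1/2}\cdots e^{-\mathrm ihA_M/2}\,e^{-\mathrm ihA_M/2}\cdots e^{-\mathrm ihA_1/2}
$$

is reversible with generator $X=-\mathrm i\sum_mA_m$. Let $\Psi(h)=S(c_1h)\cdots S(c_nh)$, with the coefficients of Theorem 6.2.

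For complex $|h|\le1/(n\Lambda)$, both $\Psi(h)$ and $e^{hX}$ have norm at most $e$. Their difference is entire and vanishes to order $k$ at $0$. With $B=\lceil2n\Lambda\rceil\le3n\Lambda$, the Schwarz lemma gives

$$
\|\Psi(1/B)-e^{X/B}\|\le2e\,2^{-k}.
$$

Both matrices are unitary, so $\|\Psi(1/B)^B-e^X\|\le17n\Lambda\,2^{-k}$. This is at most $\varepsilon$ for some $k=O(\ln(16\Lambda/\varepsilon))$. The product has $2MnB\le6M\Lambda\,\bar n(k)^2$ factors, which is the stated bound. ∎
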